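# Driven Rational Recurrences Are Stacks of Scans or Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine and Riccati recurrences can be evaluated exactly in logarithmic parallel depth, whereas a scalar rational recurrence of degree at least two needs linear depth (Kung, 1976). For vector states, degrees can cancel under composition, and the boundary between the two behaviors has remained open. We locate it for every rational recurrence with an additive drive, $h_t=F_t(h_{t-1})+u_t$. A linear change of coordinates splits such a recurrence into irreducible layers. We prove that the composites of a layer of dimension $d$ either all have degree at most $d^4$ or grow exponentially in degree. If every layer is of the first kind, one parallel scan per layer evaluates $L$ steps in depth $O(\log L)$ and work $O(L)$. Otherwise every arithmetic network needs depth $\Omega(L)$, whatever its size and even with comparisons. The classification is unconditional and decidable. The proof uses a free perturbation at every step to limit cancellation. We also show that recurrences of the first kind are never multistable, so a driven rational recurrence that stores even one bit robustly is inherently sequential.

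## 1 Introduction

*Parallel evaluation* of a recurrence is the computation of its $L$ states in far fewer than $L$ rounds. It is what makes recurrent neural networks (RNNs) trainable on long sequences. The standard tool is the parallel scan (Kogge & Stone, 1973; Ladner & Fischer, 1980), which applies when composites of the update maps have descriptions of bounded size. Affine maps have this property. So do fractional-linear maps, on which recent nonlinear state space models are built (Farsang et al., 2026).

Much less is known in the other direction. Kung (1976) showed that parallelism speeds up a scalar rational recurrence of degree at least two by only a constant factor. His argument uses the fact that degrees multiply under composition, which is false from dimension two on. Merrill et al. (2026) showed that *some* nonlinear RNNs are P-complete. Neither result tells us whether a given vector recurrence can be parallelized, and the question of which nonlinear dynamics compose exactly (Farsang et al., 2026) has so far been answered by examples. Three questions arise. (i) How much can degrees cancel? (ii) Which recurrences can be evaluated in sublinear depth, by any method? (iii) Can any of them keep a robust memory?

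Our starting point is the analysis of state tracking by Brandoit et al. (2026). They allow an arbitrary additive perturbation at every step, and show that a stack of affine layers then cannot hold two states apart. We use the same perturbation for a different purpose. Treated as an indeterminate, it prevents most algebraic cancellation, and it forces every parallelizable recurrence to *be* a stack. In an RNN this indeterminate is already present, as the additive input. The answers are as follows.

1. A generic translation between two maps restores the product of their degrees, up to a factor that depends only on the dimension, in a suitable direction (Section 3). The degrees of an irreducible recurrence are therefore bounded or exponential (Section 4).
2. A driven rational recurrence is either a stack of at most $d$ scans or needs linear depth (Section 5).
3. No such stack is multistable (Section 6).

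Sections 7 and 8 give examples and limitations. Appendix A covers earlier work, and Appendix B contains all proofs.

## 2 Formalization

**Rational maps.** A *tuple* $R=(R_0,\dots,R_d)$ of real polynomials with $R_0\ne0$ represents the rational map $G=(R_1/R_0,\dots,R_d/R_0)$. It is *reduced* if its entries have no common factor. Every tuple representing $G$ is a polynomial multiple of the reduced one, and $\deg G$ is the largest degree in the reduced tuple. A *curve* is a rational map of one variable. *Generic* means outside the zero set of a nonzero polynomial. We use three standard facts.

- **(D1)** $\deg(G\circ G')\le\deg G\cdot\deg G'$ whenever the composite is defined.
- **(D2)** $\deg(\ell\circ G)=\deg(G\circ\gamma)=\deg G$ for a generic linear form $\ell$ and a generic affine line $\gamma$.
- **(D3)** $\deg G\le\sum_i\deg(\mu_i\circ G)$ for every basis $\mu_1,\dots,\mu_d$ of linear forms.

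**Definition 2.1 (Driven rational recurrence).** A *driven rational recurrence* on $\mathbb R^d$ is a nonempty set $\mathcal F$ of rational self-maps, each given by a tuple of degree at most some fixed $e$. A *letter* is a pair $(F,u)\in\mathcal F\times\mathbb R^d$, and $u$ is its *drive*. The run of a word $w=(F_1,u_1)\cdots(F_L,u_L)$ is

$$h_t=F_t(h_{t-1})+u_t,\qquad t=1,\dots,L.$$

The run is *defined* if no denominator vanishes along it. The word is *valid* if its run is defined from some $h_0$, hence from generic $h_0$. We then write $\Phi_w$ for the rational map $h_0\mapsto h_L$.

The input may select $F_t$ in any way, so gates and finite alphabets are covered. The maps need not be invertible. An Elman network $h_t=W\sigma(h_{t-1})+u_t$ with rational $\sigma$ is the case of a single map.

The drive allows *steering*: if $F_t$ is defined at $p_t$ for each $t$, the drives $u_t=p_{t+1}-F_t(p_t)$ produce a run through $p_1,p_2,\dots$

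**Degree growth.** Put

$$D_n=\max\{\deg\Phi_w : w\text{ valid},\ |w|\le n\},\qquad \lambda=\lim_n D_n^{1/n}.$$

We have $D_0=1$ and, by (D1), $D_{n+m}\le D_nD_m$. Hence the limit exists, $\lambda\ge1$, and $D_n\ge\lambda^n$.

**Parallel algorithms.** An *arithmetic network* is a circuit with real constants, binary gates $+,-,\times,\div$, and a sign gate with values in $\{-1,0,1\}$. We set $y/0=0$. Sign gates provide comparisons and branching. The inputs are $h_0$, the drives, and the coefficients of the maps $F_t$. A network *evaluates* the recurrence if it outputs $h_1,\dots,h_L$ whenever the run is defined. Constants in $O(\cdot)$ depend only on $d$ and $e$.

## 3 A free perturbation limits cancellation

Take $g(y,z)=z-y^m$ and $\gamma(\tau)=(\tau,\tau^m)$. Both have degree $m$, yet $g\circ\gamma=0$. This cancellation is fragile: for generic $u$, the function $g(\gamma+u)$ has degree $m-1$. The next theorem shows that such a recovery always occurs.

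**Theorem 3.1 (Degrees survive a translation).** *Let $g$ be a nonconstant rational function on $\mathbb R^d$.*

*(i) If $\mu$ is the differential of $g$ at some point, then for every curve $\gamma$ and generic $u$,*

$$\deg g(\gamma+u)\ \ge\ \frac1d\,\deg(\mu\circ\gamma).$$

*(ii) There is a linear form $\ell_g\neq0$ such that for every curve $\gamma$ and generic $u$,*

$$\deg g(\gamma+u)\ \ge\ \frac1{d^2}\,\deg g\cdot\deg(\ell_g\circ\gamma).$$

The mechanism is that a cancellation valid for all $u$ remains valid when $u$ is a sum of further points of $\gamma$. Sums of $d$ points fill every direction in which the curve moves, and on such sums the leading terms of $g$ cannot cancel.

## 4 An irreducible recurrence has bounded or exponential degree

Theorem 3.1(ii) is useful only if the curve has large degree in the direction $\ell_g$. A few extra steps can arrange this, unless part of the state is shielded from the rest.

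**Definition 4.1 (Irreducible recurrence).** Let $\mathcal J$ be the set of Jacobian matrices of the maps of $\mathcal F$, at all points where they are defined. The recurrence is *irreducible* if $0$ and $\mathbb R^d$ are the only subspaces invariant under all of $\mathcal J$.

**Theorem 4.2 (Degrees multiply up to a constant).** *An irreducible recurrence on $\mathbb R^d$ satisfies, for all $n,m\ge0$,*

$$D_nD_m\le d^4D_{n+m+d-1},\qquad\text{and hence}\qquad \lambda^n\le D_n\le d^4\lambda^{n+d-1}.$$

*In particular, either $D_n\le d^4$ for all $n$, or $\lambda>1$.*

The threshold does not depend on the maps. A single word of degree above $d^4$ certifies exponential growth. For $d=1$ the threshold is $1$, which is Kung's boundary.

## 5 Sublinear depth requires a stack of scans

Every recurrence splits into irreducible ones. Choose a maximal chain $\mathbb R^d=V_0\supsetneq\dots\supsetneq V_s=0$ of $\mathcal J$-invariant subspaces. Take linear coordinates $h=(h^1,\dots,h^s)$, with $h^j\in\mathbb R^{d_j}$, in which $V_j=\{h^1=\dots=h^j=0\}$. Invariance says that $\partial F^j/\partial h^i=0$ for $i>j$, so

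$$h^j_t=F^j_t\big(h^{<j}_{t-1},h^j_{t-1}\big)+u^j_t .$$

**Definition 5.1 (Layers).** *Layer $j$* is the driven rational recurrence on $\mathbb R^{d_j}$ formed by the maps $F^j(z,\cdot)$. Their tuples are obtained by substituting a value $z$ for $h^{<j}$ in the reduced tuple of $F^j$, for all $F\in\mathcal F$ and all $z$ that leave the denominator nonzero.

The Jacobians of layer $j$ include the $j$-th diagonal blocks of $\mathcal J$. Since the chain is maximal, every layer is irreducible. A defined run of the recurrence induces a defined run of each layer.

**Theorem 5.2 (Classification).** *Fix a driven rational recurrence and any decomposition into layers.*

*(i) Suppose that, for every $j$, all composites of layer $j$ have degree at most $d_j^4$. Then $s\le d$ successive parallel scans evaluate the recurrence, by a network of depth $O(\log L)$ and size $O(L)$.*

*(ii) Otherwise $\lambda>1$, and for every $L$ there are $F_1,\dots,F_L\in\mathcal F$ with the following property. Every network that outputs $h_L$ on some nonempty open set of $(h_0,u_1,\dots,u_L)$ has depth at least*

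$$L\log_2\lambda-\log_2d .$$

The two conclusions exclude each other, so the case does not depend on the decomposition. In case (i) we call the recurrence a *stack of scans*. Thus no recurrence has optimal depth such as $\log^2L$ or $\sqrt L$, and any exact algorithm of sublinear depth can be replaced by scans. The lower bound persists when the drives are restricted to an arbitrarily small ball.

For polynomial updates, case (i) is the familiar architecture of linear recurrences with nonlinear maps between layers.

**Corollary 5.3 (Polynomial recurrences).** *A recurrence with polynomial maps is a stack of scans if and only if each layer has a polynomial feature map $\psi_j$, whose coordinates include those of $h^j$, such that*

$$\psi_j(h^j_t)=A_t\,\psi_j(h^j_{t-1})+b_t,$$

*where $A_t$ and $b_t$ depend only on the letter and on $h^{<j}_{t-1}$.*

**Proposition 5.4 (Decidability).** *If the coefficient vectors of $\mathcal F$ form a semialgebraic set defined over $\mathbb Q$, it is decidable which case of Theorem 5.2 holds.*

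## 6 Robust memory requires linear depth

Stacks of scans include many nonaffine recurrences, so one might hope to find a multistable one among them. We use the notion of a held set from Brandoit et al. (2026). Write $B_\eta$ for the closed Euclidean ball of radius $\eta$.

**Definition 6.1 (Held set).** A map $\Psi$ *holds* $U$ with margin $\eta>0$ if $U$ is nonempty and bounded, $\Psi$ is defined on $U$, and $\Psi(U)+B_\eta\subseteq U$. For $\Psi=\Phi_w$, we require the run of $w$ to be defined from every point of $U$.

**Theorem 6.2 (Stacks of scans are not multistable).** *In a stack of scans, any two sets held by the same composite $\Phi_w$ intersect.*

Now attach a letter to each symbol of a finite automaton. Following Brandoit et al., the recurrence *realizes the automaton with length independence* if there are $\eta>0$, an encoding of the states, and a readout with the following property. All runs from encoded states, perturbed by at most $\eta$ per step, are defined, stay in one bounded set, and decode to the correct state. An automaton is *definite* if every sufficiently long word acts on its states as a constant map.

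**Corollary 6.3.** *A driven rational recurrence that realizes a nondefinite automaton with length independence is in case (ii) of Theorem 5.2.*

Parity and the flip-flop are nondefinite. A recurrence that tracks either one robustly, and whose driven runs can be evaluated exactly in sublinear depth, must therefore use a nonrational operation. The $\arg\max$ in the architecture of Brandoit et al. is one such operation.

## 7 Examples

**Known scans.** Affine and projective maps have composites of degree at most $1$. Riccati maps $H\mapsto(AH+B)(CH+D)^{-1}$ on $k\times k$ matrices have composites of degree at most $k$. Each family contains the translations, so each is in case (i).

**A layer of degree $d^2$.** Let $E(h)$ list the coefficients of $\varepsilon,\dots,\varepsilon^d$ in $\exp(\sum_i h_i\varepsilon^i)$. Both $E$ and $E^{-1}$ are polynomial of degree $d$, and $E(h+u)$ is affine in $E(h)$. Let $\mathcal F$ consist of the maps $E^{-1}\circ A\circ E$ with $A$ linear. The Jacobian at $0$ is $A$, so the recurrence is irreducible.

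Every composite has the form $E^{-1}\circ(\text{affine})\circ E$, of degree at most $d^2$. For $Ay=(y_d,0,\dots,0)$, the last coordinate is $\pm E_d(h)^d/d$, of degree exactly $d^2$. The exponent $4$ in our threshold therefore cannot be lowered below $2$.

**Two competing units.** Consider

$$F(y,z)=\Big(\frac{2y}{1+y+cz},\ \frac{2z}{1+z+cy}\Big).$$

Each coordinate has degree one. At $c=1$ the map is projective, and a single scan evaluates it. For $c>1$, both $(1,0)$ and $(0,1)$ are fixed points with eigenvalues $1/2$ and $2/(1+c)$. They have disjoint held neighborhoods, so the driven recurrence needs linear depth for every $c>1$.

## 8 Discussion

For rational recurrences with an additive drive, stacking scans is a complete method of exact parallelization. Feedback between coordinates is affordable only when it keeps the degree of their layer bounded, and feedback strong enough to create two attractors never does.

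The classification assumes that the drive reaches every coordinate. Without that assumption case (i) still gives an algorithm, but we do not claim the converse. The lower bound concerns exact hidden states, and leaves room for approximate methods. The general merge in case (i) can have size exponential in $d$, so structured families remain preferable in practice. The best threshold between $d^2$ and $d^4$ is open.

## References

- M. Bellon and C.-M. Viallet. Algebraic entropy. *Comm. Math. Phys.*, 1999.
- J. Brandoit, A. Fyon, T. Braipson, T. Clara, F. De Geeter, P. Sacré, D. Ernst and G. Drion. Length-independent state tracking under a parallel scan. arXiv preprint, 2026.
- S. Cantat and J. Xie. On degrees of birational mappings. arXiv:1802.08470, 2018.
- A. Dankowiakowski and A. Ronca. Metric automata theory: a unifying theory of RNNs. *NeurIPS*, 2025.
- J. Diller and C. Favre. Dynamics of bimeromorphic maps of surfaces. *Amer. J. Math.*, 2001.
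- M. Farsang, R. Hasani, D. Rus and R. Grosu. Riccati state space models. arXiv:2609.35441, 2026.
- X. Gonzalez. *Unifying Optimization and Dynamics to Parallelize Sequential Computation.* PhD thesis, arXiv:2603.16850, 2026.
- B. Hassett and Y. Tschinkel. Geometry of equivariant compactifications of $\mathbb G_a^n$. *IMRN*, 1999.
- F. Hu. Degree growth of rational and meromorphic self-maps. arXiv:2610.18094, 2026.
- P. Kogge. Parallel solution of recurrence problems. *IBM J. Res. Dev.*, 1974.
- P. Kogge and H. Stone. A parallel algorithm for the efficient solution of a general class of recurrence equations. *IEEE Trans. Comput.*, 1973.
- H. T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *J. ACM*, 1976.
- R. Ladner and M. Fischer. Parallel prefix computation. *J. ACM*, 1980.
- W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
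- A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* 1951.

## Appendix A. Related work

**Parallel evaluation.** Scans for affine and fractional-linear recurrences go back to Kogge and Stone (1973) and Kogge (1974). The bound of depth by the logarithm of degree is due to Kung (1976), whose results on scalar recurrences are the closest predecessor of Theorem 5.2. Merrill et al. (2026) separate classes of linear and nonlinear RNNs under complexity assumptions. Parallel Newton methods approximate trajectories, at rates governed by stability (Gonzalez, 2026).

**Degree growth.** The quantity $\log\lambda$ is the analogue, for words, of the algebraic entropy of Bellon and Viallet (1999). Diller and Favre (2001) classified degree growth for birational surface maps. Hu (2026) proved, in every dimension, that the degrees of the iterates of one dominant rational map exceed $\lambda^n$ by at most a polynomial factor, which excludes intermediate growth in that setting. The descending chain in Proposition 5.4 follows an argument of Cantat and Xie (2018). The exponential coordinates of Section 7 come from Hassett and Tschinkel (1999).

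**Robust memory.** Dankowiakowski and Ronca (2025) showed that linear recurrences cannot implement a flip-flop robustly. Brandoit et al. (2026) proved that affine stacks of any depth realize only definite automata. We take from them the per-step perturbation, the view of a scan as a budget on composites, held sets, and the slicing induction of Appendix B.5.

**What is new here.** We treat arbitrary sets of maps, dominant or not, with a fresh drive at each step. Theorem 3.1 is the tool that makes this possible. It yields structure as well as a growth rate: linear layers with an explicit degree bound, and hence an algorithm of linear size. Theorem 6.2 extends the obstruction to robust memory from affine stacks to all parallelizable driven rational recurrences.

## Appendix B. Proofs

### B.1 Tuples and generic words

Let $a=(F,u)$ be a letter, where $F$ has tuple $(R_0,\dots,R_d)$. For a tuple $T$, in which we now allow $T_0=0$, put

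$$a\star T=T_0^{\,e+1}\cdot(R_0,\ R_1+u_1R_0,\ \dots,\ R_d+u_dR_0)(T_1/T_0,\dots,T_d/T_0).$$

After expansion, the entries are homogeneous polynomials in $T$ of degree $e+1$, all divisible by $T_0$. Extend $\star$ to words by applying the letters in order, and put $T_w=w\star(1,h)$. By induction, the first entry of $T_w$ is nonzero at $h$ exactly when the run from $h$ is defined. For valid $w$, the tuple $T_w$ represents $\Phi_w$. In particular, the reduced denominator of $\Phi_w$ is nonzero wherever the run is defined.

Call $T$ *$k$-reducible* if the system

$$S_iT_j=S_jT_i\qquad(0\le i,j\le d)\tag{1}$$

has a nonzero polynomial solution $S$ of degree at most $k$. The system is linear and homogeneous in the coefficients of $S$. So $k$-reducibility is expressed by the vanishing of minors, which are polynomials in the coefficients of $T$. If $T_0\ne0$, the nonzero solutions are exactly the tuples that represent the same map as $T$.

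**Lemma B.1.**

*(i) Let a tuple depend polynomially on a parameter $y$. If it represents a map of degree at least $k$ for one value of $y$, it does so for generic $y$.*

*(ii) If $\lambda>1$, then for every $L\geq1$ some valid word of length exactly $L$ has degree at least $\lambda^L$.*

*Proof.* (i) At the given value, some coefficient of the first entry is nonzero. If $k\ge1$, so is some minor for $(k-1)$-reducibility. Both are polynomials in $y$.

(ii) Valid words of length $L$ exist by steering. Let $M$ be their largest degree. Cutting a word into blocks of length $L$ gives $D_n\le\max(1,M)^{n/L}D_L$. Hence $\lambda^L\le\max(1,M)$. ∎

### B.2 Proof of Theorem 3.1

For a polynomial $P$ and $\xi\in\mathbb C^d$, let $\deg_\xi P$ be the degree of $P(h+\sigma\xi)$ in $\sigma$, with $h$ indeterminate. If $\xi_1,\dots,\xi_d$ is a basis, then $\deg_{\xi_i}P$ is the degree of $P$ in the $i$-th coordinate for that basis. Therefore

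$$\deg P\le\sum_i\deg_{\xi_i}P.\tag{2}$$

We first work at one pole of the curve. Let $\gamma(\tau)=\sum_{n\le N}c_n\tau^n$ be a Laurent series in $1/\tau$, with $c_n\in\mathbb C^d$, $N\ge1$ and $c_N\ne0$. For $P\ne0$, expand

$$P(\gamma(\tau)+u)=\sum_\alpha b_\alpha(\tau)\,u^\alpha,$$

and let $\Delta(P)$ be the largest exponent of $\tau$ in the finitely many series $b_\alpha$. This is the pole order of $P(\gamma+u)$ for generic $u$.

**Lemma B.2.** *We have $\Delta(P)\ge0$. If $\ell$ is a linear form and $\ell\circ\gamma$ has a pole of order $m\ge1$, there is a vector $\xi$ with $\ell(\xi)\ne0$ such that*

$$\Delta(P)\ge\frac md\,\deg_\xi P\qquad\text{for every }P\ne0.$$

*Proof.* Go through $c_N,c_{N-1},\dots,c_1$, keeping each vector that is outside the span of those already kept. This gives vectors $\xi_1,\dots,\xi_r$ with exponents $\omega_1>\dots>\omega_r\ge1$. Complete them to a basis, and set $\omega_i=0$ for $i>r$.

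Use coordinates for this basis. For $i\le r$, the coordinate $\gamma_i$ equals $\tau^{\omega_i}$ plus lower terms. For $i>r$, it has no positive power of $\tau$. Let $\omega(P)\ge0$ be the weighted degree of $P$ when coordinate $i$ has weight $\omega_i$.

Consider

$$\Sigma=P\big(\gamma(\tau_1)+\dots+\gamma(\tau_r)+u\big).$$

This is a series in $\tau_1,\dots,\tau_r$ with coefficients in $\mathbb C[u]$ and exponents bounded above. For each $j$,

$$\Sigma=\sum_\alpha b_\alpha(\tau_j)\Big(u+\sum_{i\ne j}\gamma(\tau_i)\Big)^\alpha .$$

So every exponent of $\tau_j$ is at most $\Delta(P)$, and the total $\tau$-degree of $\Sigma$ is at most $r\Delta(P)$.

We now compute this total degree. The leading homogeneous part of coordinate $i$ of the argument of $P$ is

$$\tau_1^{\omega_i}+\dots+\tau_r^{\omega_i}\quad(i\le r),\qquad u_i+r\,(c_0)_i\quad(i>r),$$

and has $\tau$-degree $\omega_i$. These $d$ polynomials are algebraically independent. Indeed, the Jacobian determinant $\det(\omega_i\tau_j^{\omega_i-1})$ of the first $r$ is nonzero, since the monomials in its expansion are distinct, and the others involve separate variables. Substituting them into the part of $P$ of highest weight thus gives a nonzero polynomial. The total $\tau$-degree of $\Sigma$ is therefore exactly $\omega(P)$, and

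$$\Delta(P)\ge\omega(P)/r\ge\omega(P)/d\ge0.$$

Finally, $\ell(c_m)\ne0$, and $c_m$ is a combination of the $\xi_i$ with $\omega_i\ge m$. One of these satisfies $\ell(\xi_i)\ne0$. For that index, $\omega(P)\ge m\deg_{\xi_i}P$. ∎

Write $g=P/Q$ with $P,Q$ coprime, and put $\deg_\xi g=\max(\deg_\xi P,\deg_\xi Q)$.

**Lemma B.3.** *Suppose that $\deg_\xi g\ge\kappa$ for all $\xi\in\mathbb C^d$ with $\ell(\xi)\ne0$. Then $\deg g(\gamma+u)\ge\frac\kappa d\deg(\ell\circ\gamma)$ for every curve $\gamma$ and generic $u$.*

*Proof.* For nonzero rational functions $A,B$ on the Riemann sphere,

$$\deg(A/B)=\sum_p\max(-\operatorname{ord}_pA,\,-\operatorname{ord}_pB).\tag{3}$$

To see this, add $\sum_p\operatorname{ord}_pB=0$ to the right side, which then counts the poles of $A/B$. Apply (3) to $A=P(\gamma+u)$ and $B=Q(\gamma+u)$.

The set $\{P=Q=0\}\subset\mathbb C^d$ has codimension at least two, so a generic translate of $\gamma$ misses it. Hence every $p$ that is not a pole of $\gamma$ contributes $0$ to (3).

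At each of the finitely many poles of $\gamma$, use $1/\tau$ as a local parameter. For generic $u$, the contribution is $\max(\Delta(P),\Delta(Q))$. By Lemma B.2 it is nonnegative, and it is at least $\kappa m/d$ if $\ell\circ\gamma$ has a pole of order $m$ there. These orders add up to $\deg(\ell\circ\gamma)$. The excluded $u$ lie in the zero set of a nonzero complex polynomial, so generic real $u$ avoid them. ∎

*Proof of Theorem 3.1.* (i) If $\deg_\xi g=0$, then $g$ is constant along $\xi$, so $\mu(\xi)=0$. Apply Lemma B.3 with $\ell=\mu$ and $\kappa=1$.

(ii) By (2), applied to $P$ and $Q$, the set $\{\xi\in\mathbb C^d:\deg_\xi g<(\deg g)/d\}$ contains no basis. Its span is thus a proper subspace. That subspace is stable under complex conjugation because $g$ is real, so some real form $\ell_g\ne0$ vanishes on it. Apply Lemma B.3 with $\kappa=(\deg g)/d$. ∎

### B.3 Proof of Theorem 4.2

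The first inequality is trivial if $D_n=1$, so assume $D_n>1$. Choose valid words $v,w$ of lengths at most $n,m$ and degrees $D_n,D_m$. The word $v$ is nonempty. By (D2), restricting $\Phi_v$ to a generic line gives a curve $\gamma$ of degree $D_n$. Likewise, composing $\Phi_w$ with a generic linear form gives a function $g$ of degree $D_m$. Let $\ell=\ell_g$.

*A short connecting word.* Let $W_k$ be the span of the linear forms $\ell J_i\cdots J_1$, with $0\le i\le k$ and $J_1,\dots,J_i\in\mathcal J$. These spaces increase strictly until one is stable under right multiplication by $\mathcal J$. The common kernel of a stable $W_k$ is a proper invariant subspace, hence zero. Since $\dim W_0=1$, the space $W_{d-1}$ contains all linear forms.

By (D3), some product $\mu=\ell J_i\cdots J_1$ with $i\le d-1$ satisfies $\deg(\mu\circ\gamma)\ge D_n/d$. Steer a run through the points at which $J_1,\dots,J_i$ are taken. By the chain rule, this gives a valid word $v'$ of length $i$ such that $\mu$ is a differential of $\ell\circ\Phi_{v'}$.

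*Two translations.* By Theorem 3.1(i), for generic $u$ the curve $\gamma'=\Phi_{v'}(\gamma+u)$ satisfies $\deg(\ell\circ\gamma')\ge D_n/d^2$. Fix such a $u$. By Theorem 3.1(ii), for generic $u'$,

$$\deg g(\gamma'+u')\ge D_mD_n/d^4.$$

Absorb each translation into the drive of the letter preceding it in $vv'w$. The resulting word is valid: given one defined run of $v$ from the line, generic $u$ and $u'$ continue it into the domains of $v'$ and $w$. The word has length at most $n+m+d-1$ and, by (D1), degree at least $D_mD_n/d^4$. This proves the first inequality.

Iterating it gives $D_{k(n+d-1)}\ge(D_n/d^4)^k$. Taking $k$-th roots and letting $k\to\infty$ gives $\lambda^{n+d-1}\ge D_n/d^4$. ∎

### B.4 The classification

**Lemma B.4 (Kung's bound, with branching).** *Let $w$ be a valid word with maps $F_1,\dots,F_L$. Suppose that, for these maps, a network of depth $\rho$ outputs $h_L$ on a nonempty open set of $(h_0,u_1,\dots,u_L)$. Then $\deg\Phi_w\le d\,2^\rho$.*

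*Proof.* Process the gates in order. Shrink the open set so that each gate agrees on it with a rational function that is identically zero or has constant nonzero sign. Sign gates are then constant, and an arithmetic gate at most doubles the degree. Each output therefore has degree at most $2^\rho$. For generic drives, (D3) bounds the degree of $h_0\mapsto h_L$ by $d\,2^\rho$. By Lemma B.1(i), that degree is at least $\deg\Phi_w$. ∎

*Proof of Theorem 5.2(i).* Suppose that the trajectories of the layers below $j$ have been computed, and put $k=d_j^4$. We represent each segment of the word read by layer $j$ by the reduced tuple of its composite. This takes $O(1)$ real numbers.

A tuple of bounded degree can be reduced by a network of constant size. Solve (1) for each possible degree bound, and return a nonzero solution for the least bound that admits one. Gaussian elimination on these systems has boundedly many branches, which the network evaluates and selects among with sign gates. In this way the reduced tuples of the $F_t^j$, and then those of all $L$ letters of layer $j$, are obtained in parallel.

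To merge consecutive segments with reduced tuples $S$ and $S'$, form

$$T=S_0^{\,k}\cdot S'(S_1/S_0,\dots,S_{d_j}/S_0)$$

and reduce it. The tuple $T$ has degree at most $k^2$. Its first entry is nonzero at the state where the actual run enters the first segment, so $T$ represents the composite. By hypothesis, its reduction again has degree at most $k$.

Composition is associative. All prefixes can therefore be computed with $O(L)$ merges of consecutive segments in $O(\log L)$ rounds (Ladner & Fischer, 1980). Their reduced denominators are nonzero at $h_0^j$, and evaluating them there gives the trajectory of layer $j$. Repeat for $j=1,\dots,s$. ∎

*Proof of Theorem 5.2(ii).* Some layer $j$ has a composite of degree above $d_j^4$. By Theorem 4.2, its growth rate $\lambda_j$ exceeds $1$. We show that $\lambda\ge\lambda_j$.

By Lemma B.1(ii), layer $j$ has a valid word of length $L$ and degree at least $\lambda_j^L$. Write its letters as $(F_t^j(z_t,\cdot),u^j_t)$. Keep the $F_t$ fixed and vary $y=(z_t,u_t^j)_{t\le L}$. By Lemma B.1(i), the degree is at least $\lambda_j^L$ for generic $y$.

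Steer the full recurrence through arbitrary states $h_0,\dots,h_L$, with $F_t$ defined at $h_{t-1}$. The resulting parameters are

$$z_t=h_{t-1}^{<j},\qquad u^j_t=h^j_t-F^j_t(h^{<j}_{t-1},h^j_{t-1}).$$

They fill a set with nonempty interior, because replacing each $h^j_t$, $t\geq1$, by $u^j_t$ is a triangular change of variables with Jacobian determinant $1$. Hence some run has a generic $y$. Let $w$ be its word. The composite of layer $j$ is block $j$ of $\Phi_w$, with the other blocks of $h_0$ fixed. By (D1), $\deg\Phi_w\ge\lambda_j^L$.

Thus $\lambda\ge\lambda_j>1$. Apply Lemma B.4 to the word that Lemma B.1(ii) provides for the full recurrence. ∎

*Proof of Corollary 5.3.* In a stack of scans, the constant $1$ and the coordinates of all composites of layer $j$ span a space of polynomials of bounded degree. This space is finite-dimensional, contains the coordinates of $h^j$, and is stable under precomposition with every letter of the layer. A basis $(1,\psi_j)$ extending $(1,h^j)$ gives the required features.

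Conversely, such features bound the degree of every composite of layer $j$ by $\deg\psi_j$. Then $\lambda_j=1$, and Theorem 4.2 gives the bound $d_j^4$. ∎

*Proof of Proposition 5.4.* The first-order theory of the reals is decidable, and nonempty sets defined with algebraic coefficients have computable algebraic points (Tarski, 1951). We can therefore compute a maximal invariant chain and semialgebraic descriptions of the layers. It remains to decide, for one layer and $k=d_j^4$, whether all valid words have degree at most $k$.

Generic drives make any word valid, and $k$-reducibility is a closed condition. So the question is whether $w\star(1,h)$ is $k$-reducible for every word $w$.

Let $Y_n$ be the set of tuples $S$ of degree at most $k$ such that $w\star S$ is $k$-reducible whenever $|w|\le n$. These are decreasing algebraic subsets of a fixed vector space. By Hilbert's basis theorem, $Y_{n+1}=Y_n$ for some $n$, and we can find such an $n$ by Tarski's procedure.

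The operation $\star$ is homogeneous, and $k$-reducibility is unaffected by a nonzero rational factor. Hence $S\in Y_{n+1}$ if and only if, for every letter $a$, the tuple $a\star S$ is zero or is proportional, by such a factor, to a nonzero element of $Y_n$. Thus $Y_n$ determines $Y_{n+1}$ by a rule independent of $n$, and the chain is constant after its first repetition. It suffices to test whether $(1,h)$ belongs to this final set. ∎

### B.5 Robust memory

**Lemma B.5 (One layer).** *If the iterates of a rational map $\Psi$ have bounded degree, any two sets held by $\Psi$ intersect.*

*Proof.* Suppose that $\Psi$ holds disjoint sets $A,A'$ with margin $\eta$. Let $C,C'$ be the closures of $\Psi(A),\Psi(A')$, and let $O\subseteq A$ and $O'\subseteq A'$ be their open $\eta$-neighborhoods. An orbit visits the open set $O\setminus C$ at most once, since after a visit to $A$ it stays in $C$.

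Take a line $\gamma$ with $\gamma(0)\in O$ and $\gamma(1)\in O'$. The curves $\Psi^n\circ\gamma$ have bounded degree. Scale their reduced tuples $(q_n,p_n)$ to have coefficient norm $1$, and pass to a subsequence converging to $(q,p)\ne0$. Since $A$ is bounded, $\|p_n\|\le M|q_n|$ on a fixed interval around $0$, with $M$ independent of $n$. Hence $q\ne0$. Put $c=p/q$.

For all real $\tau$ outside a countable set, the whole orbit of $\gamma(\tau)$ is defined and converges to $c(\tau)$ along the subsequence. For such $\tau$ near $0$ we have $c(\tau)\in C$, and near $1$ we have $c(\tau)\in C'$.

The function $\min\{\eta,\operatorname{dist}(c(\tau),C)\}$ extends continuously to $\mathbb R$, with value $\eta$ at the poles of $c$. It takes the values $0$ and $\eta$, so it lies strictly between them on some interval. For a nonexceptional $\tau$ in that interval, $c(\tau)\in O\setminus C$. The orbit of $\gamma(\tau)$ then visits $O\setminus C$ infinitely often, a contradiction. ∎

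*Proof of Theorem 6.2.* Work in the coordinates of the layers, which changes only the margins. Let $U,U'$ be held by the same composite. We prove by induction on $j=0,\dots,s$ that there are a word $w$, a margin $\eta>0$, and a value $z$ of the first $j$ blocks such that:

- $\Phi_w$ holds $U$ and $U'$ with margin $\eta$;
- the first $j$ blocks of $\Phi_w$ fix $z$;
- both $U$ and $U'$ contain a point whose first $j$ blocks equal $z$.

The case $j=0$ is the hypothesis, and the case $j=s$ gives $z\in U\cap U'$.

Assume the claim for some $j<s$. Let $A$ be the set of values of block $j+1$ among the points of $U$ that begin with $z$, and define $A'$ likewise. Let $\Psi$ be block $j+1$ of $\Phi_w$ with the lower blocks started at $z$. Since $z$ is fixed, $\Psi$ holds $A$ and $A'$, and its iterates are composites of layer $j+1$. Lemma B.5 gives a point of $A\cap A'$.

The orbit of that point is bounded and stays in $A\cap A'$. So there are $y\in A\cap A'$ and $N\ge1$ with $\|\Psi^N(y)-y\|\le\eta/2$. Take the word $w^N$, and add $y-\Psi^N(y)$ to block $j+1$ of its last drive. The new composite holds $U$ and $U'$ with margin $\eta/2$, and its first $j+1$ blocks fix $(z,y)$. Both sets contain a point that begins with $(z,y)$. This proves the claim for $j+1$. ∎

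*Proof of Corollary 6.3.* In a nondefinite automaton, arbitrarily long words keep some two states distinct. Along such a word, an ordered pair of distinct states must repeat. Hence some nonempty word $w$ fixes two states $q\ne q'$.

Let $U$ be the set of endpoints of all $\eta$-perturbed runs of the words $w^n$, $n\ge0$, from the encoding of $q$. Define $U'$ likewise from $q'$. Both sets are bounded, and $\Phi_w$ holds them, since the last step of $w$ may be perturbed by any vector of $B_\eta$. They are disjoint because they decode to $q$ and $q'$. By Theorem 6.2, the recurrence is not a stack of scans. ∎
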